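\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\SPN}{\mathrm{SPN}}

\begin{document}

\title{Collision Resistant Hashing from Square Wave Perceptrons of Small Constant Period,\\ Assuming Sparse Periodic Neurons Are Exponentially Hard to Learn}
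\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Benedetti et al.\ proposed a hash function made of an error-correcting code followed by one layer of neurons with a square wave activation. On the evidence of an overlap gap, they conjectured that it is collision resistant when the half-period $\delta$ and the density $\alpha$ are constants. We give a security reduction in this regime, for Gaussian disorder and sufficiently small $\delta$. It turns any subexponential algorithm that finds collisions between distant inputs into a learner for a noisy periodic neuron with a $K$-sparse teacher in dimension $BK$. The learner uses $O(K)$ examples and time $2^{100K}$, while known attacks take time $B^{\Omega(K)}$, and $B$ grows without bound as $\delta\to0$. If no such learner exists, then for every $\varepsilon>0$ and all small $\delta$, distant collisions are exponentially hard to find for $\delta^{2-\varepsilon}\le\alpha\le1$, and the coded network is a collision resistant hash function. The exponent $2$ is optimal. Our assumption is a sparse, constant-frequency form of continuous LWE. We support it with a low-degree bound, but we do not derive it from lattice assumptions. The main tool is a resampling inequality that raises an exponentially small success probability to nearly one using only a constant factor more examples.
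\end{abstract}

\maketitle

A layer of $P$ binary neurons with $N>P$ binary inputs compresses its input, so many pairs of inputs receive the same labels. Whether such a pair can be found is a question of computational complexity. For the \emph{square wave perceptron} (SWP), the labels of $\x\in\{-1,1\}^N$ are
\begin{equation}
f_\A(\x)_\mu=\varphi_\delta\!\left(\frac{\A^\mu\cdot\x}{\sqrt N}\right),\qquad
\varphi_\delta(h)=\begin{cases}+1& \text{if } h\bmod 2\delta\in[0,\delta),\\ -1&\text{otherwise,}\end{cases}
\end{equation}
where $\A^1,\dots,\A^P$ are the rows of the disorder $\A\in\mathbb R^{P\times N}$. Throughout, $\A$ has independent standard Gaussian entries, $P=\lfloor\alpha N\rfloor$, and $N\to\infty$ with $\alpha$ and $\delta$ fixed.

Benedetti et al.~\cite{source} proposed to build a collision resistant hash function (CRH) by feeding $f_\A$ with the words of an error-correcting code. They stressed that $\delta$ can remain constant. This separates the proposal from Ajtai's function~\cite{ajtai}: a single input bit moves each neuron by only $O(N^{-1/2})$ of a period, so the matrix is far from uniform modulo the period.

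The evidence for their conjecture is geometric. First moment computations indicate an overlap gap property (OGP)~\cite{gamarnik} in the space of collisions~\cite{source} and in the space of preimages~\cite{swp}. For a related activation with random thresholds, the same authors later proved an OGP and a lower bound against online algorithms, and asked about spectral, algebraic, lattice-based and quantum attacks~\cite{online}. An OGP alone cannot exclude such attacks, because some easy problems have one~\cite{lischramm}.

Cryptography excludes all attacks at once by means of reductions. Lattice problems have been reduced to the symmetric binary perceptron~\cite{vv} and to finding near-collisions of a Gaussian linear map~\cite{brvv}. These reductions need many more variables than constraints, and the proportional regime is left open in~\cite{vv}. We know of no earlier reduction for the SWP at constant $\delta$.

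Our main result is such a reduction. It ties collision-finding, which has no planted solution, to the hard phase of a teacher--student problem. For small constant $\delta$, either the function of~\cite{source} is collision resistant, or sparse periodic neurons can be learned far faster than by any known method.

\section{Summary of Our Contributions}
\label{sec:summary}

We start with the learning problem. Write $\mathbb T=\mathbb R/\mathbb Z$.

\begin{definition}[Sparse periodic neuron]
In the problem $\SPN(K,B,\gamma,\sigma,M)$, a teacher $\s\in\{0,1\}^{BK}$ is drawn uniformly among the vectors with $K$ ones. The learner receives $M$ independent examples $(\g,b)\in\mathbb R^{BK}\times\mathbb T$, with
\begin{equation}
\g\sim\mathcal N(0,I),\qquad b=\gamma\,\frac{\g\cdot\s}{\sqrt K}+\sigma\xi \pmod 1,\qquad \xi\sim\mathcal N(0,1).
\end{equation}
It succeeds if its output is within Hamming distance $K/100$ of $\s$.
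\end{definition}

This is the search version of continuous learning with errors (LWE)~\cite{clwe,szb} with a sparse secret~\cite{gvv}. We use it in the proportional regime, where $B$, $\gamma$, $1/\sigma$ and $M/K$ stay bounded as $K\to\infty$. There are at least $B^K$ teachers, and the attacks we know of take time $B^{\Omega(K)}$ (Section~\ref{sec:attacks}). We assume much less, namely that the base of the exponential exceeds one fixed number when $B$ is large.

The \emph{cost} of an algorithm is its size as a randomized circuit.\footnote{Real inputs are presented to polynomially many binary digits. Our reduction only copies inputs, draws Gaussian and uniform variables, and evaluates smooth expressions for which $O(K)$ digits suffice, so we suppress rounding. The reduction is black-box and makes classical queries. All statements therefore also hold with quantum circuits in both the assumption and the conclusion.}

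\begin{assumption}
\label{ass:spn}
For every integer $a\ge1$ there is $B_a$ such that the following holds for each integer $B\ge B_a$ and all sufficiently large $K$. For every $\gamma\in[B,B^a]$, no algorithm of cost $2^{100K}$ solves $\SPN(K,B,\gamma,B^{-a},B^aK)$ with probability at least $1/2$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{ass:spn} holds. For every $\varepsilon\in(0,1]$ there is $\delta_0>0$ with the following property. Fix $\delta\le\delta_0$ and $\alpha\in[\delta^{2-\varepsilon},1]$. Then there is $c>0$ such that, for all large $N$, every algorithm of cost $e^{cN}$ that is given $\A$ succeeds with probability at most $e^{-cN}$ at each of these tasks.
\begin{enumerate}
\item[(a)] \emph{Collisions and near-collisions.} Find $\x,\y$ at Hamming distance at least $\delta^2N$ such that $f_\A(\x)$ and $f_\A(\y)$ differ in at most $P/16$ places.
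\item[(b)] \emph{Inversion.} Given also uniformly random labels $\boldsymbol\ell\in\{-1,1\}^P$, find $\x$ with $f_\A(\x)=\boldsymbol\ell$.
\item[(c)] \emph{Truncated activations.} Find a collision at Hamming distance at least $\delta^2N$ when $\varphi_\delta$ is replaced by any activation that agrees with it on $[-20/\sqrt\alpha,\,20/\sqrt\alpha]$.
\end{enumerate}
\end{theorem}

Under the same assumption, part (a) gives the conjectured CRH for every compression ratio and every efficient code of positive rate and relative distance, once $\delta$ is a small enough constant (Corollary~\ref{cor:hash}). In the other direction, distant collisions can be found in polynomial time when $\alpha\log(e/\alpha)$ is below a small multiple of $\delta^2$ (Proposition~\ref{prop:alg}). Assumption~\ref{ass:spn} therefore places the threshold for finding them at $\alpha=\delta^{2+o(1)}$, for unrestricted algorithms.

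The proof has three steps. First, every distant collision yields a small integer vector whose phases at the $P$ neurons are not equidistributed (Section~\ref{sec:res}). Second, such vectors give a test for the presence of a sparse teacher, though the test works only with exponentially small probability. Third, a resampling inequality makes the test reliable with $O(K)$ examples, and the test then recovers the teacher block by block. The last two steps form Theorem~\ref{thm:red} in Section~\ref{sec:red}, which is unconditional. Section~\ref{sec:hash} derives Theorem~\ref{thm:main}. Proofs omitted from the main text are given in full in the Supplemental Material (SM). Logarithms are natural.

\section{Collisions and Resonances}
\label{sec:res}

Put $\ee(u)=e^{2\pi i u}$ and $\lambda=1/(2\delta\sqrt N)$. For $\z\in\mathbb Z^N$, define the phases, their empirical mean and its expectation:
\begin{equation}
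\zeta_\mu(\z)=\ee(\lambda\,\A^\mu\cdot\z),\qquad
\omega(\z)=\frac1P\sum_{\mu=1}^P\zeta_\mu(\z),\qquad
m(\z)=\E_\A\,\omega(\z)=e^{-2\pi^2\lambda^2\|\z\|^2}.
\end{equation}

\begin{definition}
A \emph{resonance} of $\A$ is a vector $\z\in\{-4,\dots,4\}^N$ with $|\omega(\z)|\ge1/16$ and $|\omega(\z)-m(\z)|\ge1/16$.
\end{definition}

The difference of two colliding inputs need not be a resonance, since two phases in the same half-circle can differ by any angle. The adversary chooses both inputs and may exploit this freedom. Six combinations of the inputs suffice to cover every strategy.

\begin{lemma}
\label{lem:res}
Let $\delta\le1$ and $\x,\y\in\{-1,1\}^N$.
\begin{enumerate}
\item[(i)] If $\x,\y$ differ in at least $\delta^2N$ places and $f_\A(\x),f_\A(\y)$ differ in at most $P/16$ places, then one of $\x\pm\y$, $2\x$, $2\y$, $2(\x\pm\y)$ is a resonance.
\item[(ii)] If $\operatorname{Im}\zeta_\mu(\x)\ge0$ for all $\mu$, then $\x$ or $2\x$ is a resonance.
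\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w_\mu=\operatorname{Im}\zeta_\mu(\x)\operatorname{Im}\zeta_\mu(\y)$. When the $\mu$-th labels agree, $w_\mu\in[0,1]$, so $w_\mu-w_\mu^2+\frac14\ge\frac14$. In all cases this quantity is at least $-\frac74$. Its average over $\mu$ is thus at least $\frac18$. Writing $C=\operatorname{Re}\omega$ and expanding the products of sines, we get
\begin{equation}
\tfrac12C(\x-\y)+\tfrac14C(2\x)+\tfrac14C(2\y)-\tfrac12C(\x+\y)-\tfrac18C(2\x-2\y)-\tfrac18C(2\x+2\y)\ \ge\ \tfrac18 .
\end{equation}
The absolute values of the coefficients sum to $\frac74$. Hence either $C(\z)\ge\frac1{14}$ for one of the first three vectors, or $C(\z)\le-\frac1{14}$ for one of the last three. In the first case $\|\z\|^2\ge4\delta^2N$, so $m(\z)\le e^{-2\pi^2}<\frac1{14}-\frac1{16}$. In the second case we use $m(\z)>0$. Either way, $\z$ is a resonance.

(ii) Now let $w_\mu=\operatorname{Im}\zeta_\mu(\x)\in[0,1]$. Averaging $w_\mu-w_\mu^2+\frac12\ge\frac12$ gives $\operatorname{Im}\omega(\x)+\frac12C(2\x)\ge\frac12$. So $\operatorname{Im}\omega(\x)\ge\frac13$ or $C(2\x)\ge\frac13$. The claim follows because $m(\x)$ is real and $m(2\x)\le e^{-2\pi^2}$.
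\end{proof}

Until the end of Section~\ref{sec:red}, we set $L=\lceil e^{43}\rceil$ and take positive integers $B,R,K$ with
\begin{equation}
\label{eq:params}
B\ge L^4,\qquad BK\le P\le N\le RK,\qquad \log R\le B/10^4 .
\end{equation}
In particular $R\ge B$. We need two facts about resonances, both proved in SM~\ref{sm:res}. The first is that they are not sparse.

\begin{lemma}
\label{lem:sparse}
With probability at least $1-e^{-2K}$, every resonance of $\A$ has more than $K$ nonzero entries.
\end{lemma}

The second is that the bias of the phases survives in products of $k$ of them, with a loss per factor that does not depend on $B$. Let $E_k(\zeta)$ be the average of $\prod_{\mu\in U}\zeta_\mu$ over all $k$-element sets $U\subseteq[P]$.

\begin{lemma}
\label{lem:sym}
Let $\zeta_1,\dots,\zeta_P$ lie on the unit circle, and suppose their mean has modulus at least $1/16$. Then $|E_k(\zeta)|\ge32^{-k}$ for $0\le k\le K$.
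\end{lemma}

\section{From Collision-Finding to Learning}
\label{sec:red}

\begin{theorem}
\label{thm:red}
Assume \eqref{eq:params}, with $K$ sufficiently large in terms of $B$, and suppose that $\gamma:=\lambda\sqrt K\ge B$. Suppose an algorithm $\mathcal F$ of cost $e^K$ outputs a resonance of $\A$ with probability at least $e^{-K}$. Then for all $\sigma\le1/R$ and $M\ge R^8K$, some algorithm of cost $2^{100K}$ solves $\SPN(K,B,\gamma,\sigma,M)$ with probability at least $1-2^{-K}$. This success probability holds for every teacher.
\end{theorem}

\subsection{A Weak Test}

Consider examples $(\g,b)\in\mathbb R^P\times\mathbb T$. For $\vt\in\{0,1\}^P$ and $v\ge0$, let $\cD_{\vt,v}$ be the law in which $\g$ is standard Gaussian and
\begin{equation}
b=\lambda\,\g\cdot\vt+\sqrt{R^{-2}+v}\;\xi\pmod1 .
\end{equation}
Let $\cU$ be the law in which $\g$ is standard Gaussian and $b$ is independent and uniform. Call a law \emph{blurred} if it arises from some other law by adding an independent $\mathcal N(0,3)$ variable to the label. The law $\cU$ is blurred, so is $\cD_{\vt,v}$ for $v\ge3$, and so is any mixture of blurred laws.

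For $0\le k\le K$, the test $W_k$ receives $LN$ examples, arranged in $N$ groups of $L$. One \emph{trial} proceeds as follows.
\begin{enumerate}
\item Choose one example uniformly from each group. Use the $N$ chosen patterns as the columns of a matrix, and collect their labels in $\vb\in\mathbb T^N$.
\item Permute the rows of the matrix uniformly at random. Call the result $\A$, and compute $\z=\mathcal F(\A)$.
\item If $\z\in\{-4,\dots,4\}^N$ has more than $K$ nonzero entries, set $Y=\overline{E_k(\zeta(\z))}\;\ee(\z\cdot\vb)$. Otherwise set $Y=0$.
\end{enumerate}
The number $E_k$ is a normalized coefficient of $\prod_\mu(1+\zeta_\mu X)$, so it can be computed in polynomial time. The test runs $\lceil e^{42K}\rceil$ trials on the same examples, with fresh random choices each time. It accepts if the average of $\operatorname{Re}Y$ is at least $\frac12e^{-9K}$.

\begin{lemma}
\label{lem:weak}
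Let $K\ge11$, let $\mathcal F$ be as in Theorem~\ref{thm:red}, and let the $LN$ examples be i.i.d.
\begin{enumerate}
\item[(i)] If their law is $\cD_{\vt,0}$ and $\vt$ has $k$ ones, then $W_k$ accepts with probability at least $\frac12e^{-9K}$.
\item[(ii)] If their law is blurred, then $W_k$ accepts with probability at most $8e^{-24K}$.
\end{enumerate}
\end{lemma}

The proof is in SM~\ref{sm:weak}. The probability in (i) is taken over the examples too, so the lemma allows $W_k$ to reject on all but an exponentially small fraction of datasets. We cannot repeat the test on fresh data, since we have only $O(K)$ examples.

\subsection{Amplification by Resampling}

We create new datasets from a fixed pool instead. Drawing from the pool is not enough, because the test may rely on a few rare examples that the pool lacks. We therefore also fabricate a small fraction of the examples and guess their labels. The next lemma applies to an arbitrary test on an arbitrary space.

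\begin{lemma}
\label{lem:amp}
Let $\cD,\cU$ be probability measures on a space $\Omega$ with $\cD\le\Lambda\,\cU$. Let $\rho\in(0,1)$, and let $Q\ge(\Lambda/\rho)^3$ be an integer. Draw a pool $X=(X_{ij})_{i\le n,\,j\le Q}$ with i.i.d.\ entries from $\cD$. Given $X$, form a \emph{resample} $Z=(Z_1,\dots,Z_n)$ with independent coordinates: with probability $\rho$ draw $Z_i$ from $\cU$, and otherwise choose it uniformly among $X_{i1},\dots,X_{iQ}$.

Let $F:\Omega^n\to[0,1]$ have mean $p$ under $\cD^{\otimes n}$, and let $\kappa\in(0,1)$. Then, with probability at least $1-\kappa$ over the pool,
\begin{equation}
\E[F(Z)\mid X]\ \ge\ \kappa\,(1-\rho)^n\,p^2 .
\end{equation}
\end{lemma}

The factor $Q$ depends on neither $n$ nor $p$. The proof, in SM~\ref{sm:amp}, establishes a reverse hypercontractive inequality for the resampling step. Inequalities of this kind, and their proof by tensorization, go back to Borell~\cite{borell}. Versions for general product spaces are due to Mossel, Oleszkiewicz and Sen~\cite{mos}.

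\subsection{Recovering the Teacher}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
By adding noise to the labels we may assume $\sigma=1/R$. The density of $\mathcal N(0,R^{-2})$ modulo one is at most $1+R/\sqrt{2\pi}\le R$, so $\cD_{\vt,0}\le R\,\cU$. We apply Lemma~\ref{lem:amp} with
\begin{equation}
n=LN,\qquad \Lambda=R,\qquad \rho=\frac1{LR},\qquad Q=(LR^2)^3,\qquad \kappa=e^{-K}.
\end{equation}
The pool needs $nQ\le L^4R^7K\le M$ examples. Moreover $(1-\rho)^n\ge e^{-2\rho n}\ge e^{-2K}$.

\emph{The learner.} Split the $BK$ coordinates into $B$ blocks of size $K$. For each block $T$ and each candidate $\s'\in\{0,1\}^T$, transform every example $(\g,b)$ as follows. Subtract $\lambda\,\g_T\cdot\s'$ from $b$, delete the coordinates $\g_T$, and pad the rest of $\g$ to dimension $P$ with fresh Gaussians. The deleted coordinates are independent of those that remain, and $\lambda=\gamma/\sqrt K$. So the transformed examples are i.i.d.\ with law $\cD_{\vt,v}$, where $\vt$ is $\s_{T^c}$ padded with zeros and
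\begin{equation}
v=\gamma^2\,\|\s_T-\s'\|^2/K .
\end{equation}
Use them as the pool. With $k=K-\|\s'\|^2$, run $W_k$ on $\lceil e^{22K}\rceil$ resamples, drawn independently given the pool. Accept $\s'$ if any run accepts. In each block, output the first accepted candidate.

\emph{The correct candidate is accepted.} If $\s'=\s_T$, then $v=0$ and $\vt$ has $k$ ones. Let $F$ be the acceptance probability of $W_k$ as a function of its examples. By Lemmas~\ref{lem:weak}(i) and~\ref{lem:amp}, with probability at least $1-e^{-K}$ the pool is such that each run accepts with probability at least
\[
e^{-K}\cdot e^{-2K}\cdot\tfrac14e^{-18K}=\tfrac14e^{-21K}.
\]
For such a pool, all runs reject with probability at most $\exp(-e^K/4)$.

\emph{Distant candidates are rejected.} Suppose $v\ge3$. Without conditioning on the pool, a resample consists of i.i.d.\ examples from the blurred law $(1-\rho)\cD_{\vt,v}+\rho\,\cU$. Apply Lemma~\ref{lem:weak}(ii) and a union bound over blocks, candidates and runs. The probability that some candidate with $v\ge3$ is accepted is at most
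\[
B\,2^K\cdot2e^{22K}\cdot8e^{-24K}=16B\,(2/e^2)^K .
\]

The total failure probability is at most $B\,[e^{-K}+\exp(-e^K/4)+16(2/e^2)^K]$, which is below $2^{-K}$ for large $K$. Outside the failure event, each block is recovered with fewer than $3K/\gamma^2$ errors. The total number of errors is below $3BK/\gamma^2\le3K/B\le K/100$.

\emph{Cost.} There are at most $B2^K\cdot2e^{22K}\cdot2e^{42K}$ trials, each of cost $e^K+\mathrm{poly}(K)$. For large $K$ the total is at most $e^{66K}\le2^{100K}$.
\end{proof}

\section{Hash Functions from Hardness of Learning}
\label{sec:hash}

\subsection{Hardness of Distant Collisions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\begin{equation}
a=\lceil96/\varepsilon\rceil,\qquad B=\lfloor\delta^{-\varepsilon/4}\rfloor,\qquad K=\lfloor P/B\rfloor,\qquad R=\lceil2B/\alpha\rceil,\qquad c=\frac{\alpha}{4B}.
\end{equation}
For large $N$ we have $K\ge\alpha N/(2B)$. Hence $BK\le P\le N\le RK$ and $cN\le K/2$.

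Choose $\delta_0\le1$ so small that every $\delta\le\delta_0$ gives $B\ge\max(B_a,L^4)$, $1/\delta\le B^{5/\varepsilon}$ and $(12/\varepsilon)\log B\le B/10^4$. Then $R\le3B\delta^{-2}\le B^{12/\varepsilon}$. It follows that \eqref{eq:params} holds, that $R^8\le B^a$, and that $B^{-a}\le1/R$. The frequency $\gamma=\lambda\sqrt K$ satisfies $\gamma\le1/\delta\le B^a$ and
\[
\gamma^2=\frac{K}{4\delta^2N}\ge\frac{\alpha}{8B\delta^2}\ge\frac{\delta^{-\varepsilon}}{8B}\ge\frac{B^3}{8}\ge B^2 .
\]
By Theorem~\ref{thm:red} and Assumption~\ref{ass:spn}, for large $N$ no algorithm of cost $e^K$ finds a resonance with probability $e^{-K}$. We show that an algorithm of cost $e^{K/2}$ with success probability at least $e^{-K/2}$ at any of the three tasks would give such a finder.

For (a), output one of the six vectors of Lemma~\ref{lem:res}(i) at random.

For (b), draw $\boldsymbol\ell$ and run the inverter on $(\mathrm{diag}(\boldsymbol\ell)\A,\boldsymbol\ell)$, which has the correct distribution. A solution $\x$ satisfies $\ell_\mu\sin(2\pi\lambda\,\ell_\mu\A^\mu\cdot\x)\ge0$, that is, $\operatorname{Im}\zeta_\mu(\x)\ge0$ for all $\mu$. Output $\x$ or $2\x$ at random and apply Lemma~\ref{lem:res}(ii).

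For (c), the operator norm of $\A$ is at most $3\sqrt N$ except with probability $e^{-N/2}$. On this event, the fields $h_\mu=\A^\mu\cdot\x/\sqrt N$ of every input satisfy $\sum_\mu h_\mu^2\le9N$. So at most $9\alpha N/400$ of them lie outside the window. A collision for the modified activation is then a pair whose SWP labels differ in at most $18\alpha N/400\le P/16$ places, and we proceed as in (a).

In each case we obtain a resonance with probability at least $(e^{-K/2}-e^{-N/2})/6\ge e^{-K}$, at cost below $e^K$. This is a contradiction.
\end{proof}

\subsection{The Hash Function}

\begin{corollary}
\label{cor:hash}
Suppose Assumption~\ref{ass:spn} holds. Let $\mathrm{ECC}$ be a polynomial-time encoder into $\{-1,1\}^N$ with constant rate $r>0$ and constant relative distance $\Delta>0$, and let $0<\alpha<r$. For every sufficiently small constant $\delta$, the function $f_\A\circ\mathrm{ECC}$ is a CRH with compression ratio $\alpha/r$. For some $c'>0$ and all large $N$, algorithms of cost $e^{c'N}$ find a collision with probability at most $e^{-c'N}$.
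\end{corollary}

\begin{proof}
Take $\varepsilon=1$ and $\delta\le\min(\delta_0,\alpha,\sqrt\Delta)$. The encodings of two colliding messages solve task (a) of Theorem~\ref{thm:main}, so we may take $c'=c/2$.
\end{proof}

The key can be made finite. By a union bound over inputs and neurons, rounding $\A$ to $3N$ binary digits leaves $f_\A$ unchanged except with exponentially small probability.

\subsection{Comparison with Lattice and Code-Based Reductions}

The statistic $\ee(\z\cdot\vb)$ comes from the dual attack on lattice problems~\cite{ar,mr}, which has also been adapted to sparse secrets~\cite{albrecht}. Using a collision finder to supply dual vectors is the idea behind the CRHs built from learning parity with noise~\cite{blvw,yu}. Guessing part of a secret and testing the remainder is the usual route from decision to search~\cite{regev}.

Those reductions start from the assumption that the labels are pseudorandom. At constant frequency this is false: $\E\,\ee(b)=e^{-2\pi^2(\gamma^2+\sigma^2)}$ is a positive constant. The problem also becomes easy when examples are unlimited. An exponentially small distinguishing advantage therefore contradicts nothing, and it cannot be amplified with fresh data. This is why we recover the teacher from $O(K)$ examples, and why Lemma~\ref{lem:amp} is needed.

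Sparse continuous LWE is known to inherit hardness from LWE when $\gamma$ is somewhat larger than $\sqrt K$~\cite{gvv}. In our correspondence this means $\delta\lesssim N^{-1/2}$. That result does not imply Assumption~\ref{ass:spn}.

\section{Algorithmic Attacks}
\label{sec:attacks}

\subsection{Collisions at Low Density}

The range of densities in Theorem~\ref{thm:main} is nearly the largest possible.

\begin{proposition}
\label{prop:alg}
There is an absolute constant $c_1>0$ such that, if $\alpha,\delta\in(0,1]$ and $\alpha\log(e/\alpha)\le c_1\delta^2$, a randomized polynomial-time algorithm finds with high probability a collision of $f_\A$ at Hamming distance at least $\lfloor N/2\rfloor$.
\end{proposition}

The algorithm uses known methods. It steers both inputs onto one plateau of the activation, as in~\cite{online}, by linear programming followed by discrepancy rounding, as in~\cite{lm,lsz}. See SM~\ref{sm:attacks}.

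\subsection{Attacks on the Learning Problem}

Meet-in-the-middle and representation attacks on LWE with small secrets cost a constant power of the size of the search space~\cite{may}. Here that is $B^{\Omega(K)}$. Moment methods need a number of examples per dimension that is exponential in $\gamma^2$~\cite{clwe}, while Assumption~\ref{ass:spn} allows only a power of $\gamma$. Lattice reduction learns periodic neurons when the noise is exponentially small~\cite{szb}, and the subexponential attack of~\cite{kf} on binary secrets also uses noise that vanishes with the dimension. In Assumption~\ref{ass:spn} the noise is constant.

We also prove a bound in the samplewise low-degree framework of~\cite{bbhls}. Say that a statistic has \emph{degree $D$} if it is a sum of square-integrable functions, each depending on at most $D$ examples. Let $\E_1$ denote expectation in the learning problem, and $\E_0$ expectation when the labels are replaced by independent uniform ones.

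\begin{proposition}
\label{prop:low}
Take the parameters of Assumption~\ref{ass:spn}, with $B\ge256$. Every real statistic $\Phi$ of degree $K/(8a)$ satisfies
\begin{equation}
(\E_1\Phi)^2\le\big(1+e^{\eta K}\big)\,\E_0\Phi^2,\qquad \eta=3B^ae^{-2\pi^2B^2}.
\end{equation}
\end{proposition}

The rate $\eta$ tends to zero rapidly as $B\to\infty$. By contrast, for large $B$ the indicator that some teacher fits the data has ratio $(\E_1\Phi)^2/\E_0\Phi^2=e^{\Omega(M)}$, because a fixed candidate fits uniform labels with probability $e^{-\Omega(M)}$. A general statistic of degree $K/(8a)$ already has $B^{\Omega(K)}$ terms. This is evidence for Assumption~\ref{ass:spn}, and it is not a proof of it.

\section{Conclusions}

For Gaussian disorder and small constant period, the collision resistance of the coded square wave perceptron follows from the exponential hardness of learning a sparse periodic neuron. The reduction places no restriction on how the adversary works, and it reaches the algorithmic threshold up to a factor $\delta^{o(1)}$.

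Three limitations remain. Assumption~\ref{ass:spn} is new in this range of parameters, and we do not know how to derive it from a worst-case problem. Our $\delta_0$ is extremely small, so the result says nothing about the moderate values of $\delta$ studied numerically in~\cite{source}. Finally, Lemma~\ref{lem:res} uses periodicity on a wide window, and it does not cover the random thresholds of~\cite{online}.

\clearpage
\begin{center}\textbf{SUPPLEMENTAL MATERIAL}\end{center}
\appendix

\section{Properties of Resonances}
\label{sm:res}

\subsection{Proof of Lemma~\ref{lem:sparse}}

Fix $\z$. If it is a resonance, then the real or the imaginary part of $\omega(\z)$ deviates from its mean by at least $1/(16\sqrt2)$. Each part is an average of $P$ independent variables in $[-1,1]$. By Hoeffding's inequality, $\z$ is a resonance with probability at most $4e^{-P/1024}$.

At most $8^K\sum_{j\le K}\binom Nj\le(8eR)^K$ vectors in $\{-4,\dots,4\}^N$ have $K$ or fewer nonzero entries. By \eqref{eq:params}, the probability that one of them is a resonance is at most
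\[
4\exp\!\Big[K\Big(\log(8e)+\frac B{10^4}-\frac B{1024}\Big)\Big]\le e^{-2K}.
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sym}}

We use an induction on ratios, as is customary when proving that a partition function has no zeros. For $S\subseteq[P]$, let $E_j(S)$ be the average of $\prod_{\mu\in U}\zeta_\mu$ over the $j$-element subsets $U$ of $S$, with $E_0(S)=1$. We claim that
\begin{equation}
\label{eq:ratio}
|E_j(S)|\ge\tfrac1{32}|E_{j-1}(S)|>0\qquad\text{whenever }1\le j\le K\text{ and }|S|\ge P-K+j .
\end{equation}
Taking $S=[P]$ and multiplying over $j\le k$ then proves the lemma.

By \eqref{eq:params}, $K/P\le10^{-4}$. Every set in \eqref{eq:ratio} omits at most $K$ indices, so $|E_1(S)|\ge\frac1{16}-10^{-4}$. This proves the case $j=1$.

Let $j\ge2$ and $n=|S|$. Choosing one element of $U$ first gives
\begin{equation}
\label{eq:id1}
E_j(S)=\frac1n\sum_{\mu\in S}\zeta_\mu\,E_{j-1}(S\setminus\mu).
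\end{equation}
For each $\mu\in S$, splitting according to whether $\mu\in U$ gives
\begin{equation}
\label{eq:id2}
E_{j-1}(S)=\Big(1-\frac{j-1}n\Big)E_{j-1}(S\setminus\mu)+\frac{j-1}n\,\zeta_\mu\,E_{j-2}(S\setminus\mu).
\end{equation}
The induction hypothesis applies to $j-1$ and $S\setminus\mu$. Also $(j-1)/n\le j/(P-K+j)\le K/P$. So \eqref{eq:id2} can be written as $E_{j-1}(S)=(1+\eta_\mu)E_{j-1}(S\setminus\mu)$ with $|\eta_\mu|\le33K/P\le0.0033$. In particular $E_{j-1}(S)\ne0$, and $|(1+\eta_\mu)^{-1}-1|\le0.004$. By \eqref{eq:id1},
\[
\left|\frac{E_j(S)}{E_{j-1}(S)}\right|=\left|\frac1n\sum_{\mu\in S}\frac{\zeta_\mu}{1+\eta_\mu}\right|\ge|E_1(S)|-0.004\ge\frac1{32}.
\]
\hfill$\square$

\section{Analysis of the Weak Test}
\label{sm:weak}

We prove Lemma~\ref{lem:weak}. Put $\theta=e^{-9K}$ and $J=\lceil e^{42K}\rceil$, and let $\widehat Y$ be the average of $Y$ over the $J$ trials. We always have $|Y|\le1$.

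\subsection{Examples from a Teacher}

Consider one trial, and let $\vt'$ be $\vt$ permuted in the same way as the rows. Then
\[
\vb=\lambda\A^{\!\top}\vt'+\boldsymbol\xi/R\pmod1,\qquad \boldsymbol\xi\sim\mathcal N(0,I_N).
\]
Conditionally on the permutation, $\A$ is a standard Gaussian matrix. Hence $(\A,\z)$, $\vt'$ and $\boldsymbol\xi$ are independent, and $\vt'$ is uniform among the vectors with $k$ ones. Since $\z$ is an integer vector,
\[
\ee(\z\cdot\vb)=\ee(\z\cdot\boldsymbol\xi/R)\prod_{\mu:\,t'_\mu=1}\zeta_\mu(\z).
\]
Whenever $\z$ passes the check in step 3, we therefore have
\begin{equation}
\E[Y\mid\A,\z]=|E_k(\zeta(\z))|^2\;e^{-2\pi^2\|\z\|^2/R^2}\ \ge0 .
\end{equation}
As $\|\z\|^2\le16RK$ and $R\ge32\pi^2$, the last factor is at least $e^{-K}$.

By Lemma~\ref{lem:sparse}, $\z$ is a resonance and passes the check with probability at least $e^{-K}-e^{-2K}\ge\frac12e^{-K}$. In that case Lemma~\ref{lem:sym} gives $|E_k|^2\ge1024^{-K}$. So for $K\ge11$,
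\[
\E\,\widehat Y=\E\,Y\ge\tfrac12e^{-2K}\,1024^{-K}\ge\theta .
\]
Because $\operatorname{Re}\widehat Y\le1$, we have $\E\operatorname{Re}\widehat Y\le\theta/2+\Pr[\operatorname{Re}\widehat Y\ge\theta/2]$. This proves (i).

\subsection{Blurred Examples}

Index the examples by $(i,l)\in[N]\times[L]$. Write their labels as $b^0_{il}+\eta_{il}$, where the $\eta_{il}\sim\mathcal N(0,3)$ are independent of each other, of the patterns and of the $b^0_{il}$. The finder sees only patterns. So the selections, matrices and outputs of all trials are jointly independent of $\eta$.

Take two different trials, with values $Y,Y'$, selections $(l_i),(l'_i)$ and outputs $\z,\z'$. We have $Y\overline{Y'}=0$ unless both outputs pass the check. If they do, let $\tilde\z\in\mathbb Z^{N\times L}$ have entry $z_i$ at $(i,l_i)$ and zeros elsewhere, and define $\tilde\z'$ likewise. Averaging over $\eta$ alone gives
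\[
\big|\E_\eta\,Y\overline{Y'}\big|\le e^{-6\pi^2\|\tilde\z-\tilde\z'\|^2}\le\prod_{i:\,z_i\ne0}e^{-6\pi^2\,\mathbf 1[l'_i\ne l_i]} .
\]
The second inequality holds because, if $z_i\ne0$ and $l'_i\ne l_i$, the entry of $\tilde\z-\tilde\z'$ at $(i,l_i)$ is a nonzero integer.

The final product does not involve $\z'$, and it has more than $K$ factors. Given the patterns and the first trial, the $l'_i$ are independent and uniform. Hence
\[
\big|\E\,Y\overline{Y'}\big|\le\big(1/L+e^{-6\pi^2}\big)^K\le e^{-42K}.
\]
It follows that $\E|\widehat Y|^2\le1/J+e^{-42K}\le2e^{-42K}$. By Markov's inequality, the test accepts with probability at most $4\theta^{-2}\cdot2e^{-42K}=8e^{-24K}$. This proves (ii). \hfill$\square$

\section{The Resampling Inequality}
\label{sm:amp}

We prove Lemma~\ref{lem:amp}. Put $\tau=\rho/\Lambda\in(0,1)$, so that $Q\tau^3\ge1$. Let $\widehat\cD_i$ be the empirical measure of $X_{i1},\dots,X_{iQ}$, and define the random probability measures
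\[
\pi_i=(1-\tau)\widehat\cD_i+\tau\cD,\qquad \pi=\pi_1\otimes\dots\otimes\pi_n .
\]
We show by induction on $n$ that, for every measurable $F$ bounded between two positive constants,
\begin{equation}
\label{eq:rh}
\E_X\,\frac1{\int F\,d\pi}\ \le\ \Big(\int\sqrt F\,d\cD^{\otimes n}\Big)^{-2}.
\end{equation}

\subsection{One Coordinate}

By homogeneity we may assume $\int\sqrt F\,d\cD=1$. Let $V$ be the variance of $\sqrt F$ under $\cD$, so that $\int F\,d\cD=1+V$. The random variable $h=\int\sqrt F\,d\widehat\cD_1$ has mean $1$ and variance $V/Q$, and $\int F\,d\widehat\cD_1\ge h^2$. Therefore
\[
\frac1{\int F\,d\pi_1}\le\psi(h),\qquad\text{where }\ \psi(u)=\frac1{(1-\tau)u^2+\beta},\quad \beta=\tau(1+V).
\]
With $y=(1-\tau)u^2/\beta\ge0$, we have
\[
\psi''(u)=\frac{1-\tau}{\beta^2}\cdot\frac{6y-2}{(1+y)^3}\le\frac1{2\beta^2},
\]
since the last fraction is largest at $y=1$. Taylor's theorem at $u=1$ gives
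\[
\E\,\psi(h)\le\frac1{1+\tau V}+\frac{V}{4Q\tau^2(1+V)^2}\le\frac1{1+\tau V}+\frac{\tau V}{1+\tau V}=1 .
\]

\subsection{Tensorization}

Let $n\ge2$. For $o\in\Omega$ define
\[
H(o)=\int F(o,\cdot)\,d(\pi_2\otimes\dots\otimes\pi_n),\qquad
w(o)=\int\sqrt{F(o,\cdot)}\,d\cD^{\otimes(n-1)},\qquad
\bar w=\int w\,d\cD .
\]
The function $H$ depends only on groups $2,\dots,n$ of the pool. Condition on them and apply the one-coordinate case to $H$. Then apply Jensen's inequality to $u\mapsto u^{-2}$ and the probability measure $w\,d\cD/\bar w$:
\[
\E_{X_1}\frac1{\int F\,d\pi}\le\Big(\int\sqrt H\,d\cD\Big)^{-2}
=\bar w^{-2}\Big(\int\frac{\sqrt H}{w}\,\frac{w\,d\cD}{\bar w}\Big)^{-2}
\le\bar w^{-2}\int\frac{w^2}{H}\,\frac{w\,d\cD}{\bar w}.
\]
By induction, $\E[w(o)^2/H(o)]\le1$ for every $o$. Averaging over the remaining groups gives the bound $\bar w^{-2}$, which is \eqref{eq:rh}.

\subsection{Conclusion}

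Let $F$ take values in $[0,1]$, and assume $p>0$, as otherwise there is nothing to prove. Apply \eqref{eq:rh} to $F+\epsilon$ and let $\epsilon\downarrow0$. Since $\sqrt F\ge F$, we obtain $\E_X[1/\!\int F\,d\pi]\le p^{-2}$. By Markov's inequality, $\int F\,d\pi\ge\kappa p^2$ with probability at least $1-\kappa$.

Given the pool, the law of $Z_i$ is
\[
(1-\rho)\widehat\cD_i+\rho\,\cU\ \ge\ (1-\rho)\widehat\cD_i+\tau\cD\ \ge\ (1-\rho)\,\pi_i .
\]
Hence $\E[F(Z)\mid X]\ge(1-\rho)^n\int F\,d\pi$, and the lemma follows. \hfill$\square$

\section{Algorithmic Attacks}
\label{sm:attacks}

\subsection{Proof of Proposition~\ref{prop:alg}}

We use two published results.
\begin{itemize}
\item \emph{Gordon's inequality}~\cite{gordon}. If $G$ is an $n\times P$ standard Gaussian matrix, then $\E\min_{\|u\|_2=1}\|Gu\|_1\ge\sqrt{2/\pi}\,n-\sqrt{nP}$.
\item \emph{Partial coloring}~\cite{lm}. Let $v_1,\dots,v_P\in\mathbb R^k$ and $w\in[-1,1]^k$, let $\eta>0$ be small, and suppose $Pe^{-\beta^2/16}\le k/16$. In time $\mathrm{poly}(P,k,1/\eta)$ one can find, with probability at least $0.1$, a point $w'\in[-1,1]^k$ such that $|v_\mu\cdot(w'-w)|\le\beta\|v_\mu\|$ for all $\mu$, and $|w'_i|\ge1-\eta$ for at least $k/2$ indices.
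\end{itemize}

Take $c_1\le1/64$, so that $\alpha\le1/64$. Write $\A=[\A_1\,|\,\A_2]$, where $\A_1$ has $\lfloor N/2\rfloor$ columns. We look for inputs $(\mathbf 1,w^+)$ and $(-\mathbf 1,w^-)$ all of whose fields lie in $(0,\delta)$. They form the required collision.

\emph{A fractional solution.} The minimum in Gordon's inequality is a $\sqrt n$-Lipschitz function of $G$. By Gaussian concentration, with high probability $\|\A_2^{\!\top}u\|_1\ge N/4$ for every unit vector $u$. By separation, the image of the solid cube under $\A_2$ then contains the ball of radius $N/4$. With high probability the targets $\frac\delta2\sqrt N\,\mathbf 1\mp\A_1\mathbf 1$ have norm at most $2\sqrt{NP}\le N/4$. For each sign, linear programming finds a vertex $w^\pm$ of the set of points of the solid cube that $\A_2$ maps to the target. This vertex has at most $P$ fractional coordinates, and all fields equal $\delta/2$.

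\emph{Rounding.} A chi-square variable with $k$ degrees of freedom exceeds $t$ with probability at most $2^{k/2}e^{-t/4}$. A union bound then shows that, with high probability, for every $k\ge1$, each row of $\A$ restricted to any $k$ columns has squared norm at most $20k\log(eN/k)$.

Call a coordinate free if its modulus is below $1-\eta$, where $\eta=N^{-2}$. When $k\le P$ coordinates are free, apply partial coloring to them with $\beta=4\sqrt{\log(16P/k)}$, repeating until it succeeds. Writing $q=P/k$, this changes each inner product with a row by
\[
O\big(\sqrt{P\log(eN/P)}\;q^{-1/2}\log(16q)\big).
\]
The ratio $q\ge1$ at least doubles at each step, so these changes sum to $O(\sqrt{P\log(eN/P)})$. When no coordinate is free, rounding to signs adds $o(1)$. Each field thus moves by $O(\sqrt{\alpha\log(e/\alpha)})$, which is less than $\delta/2$ if $c_1$ is small enough. \hfill$\square$

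\subsection{Proof of Proposition~\ref{prop:low}}

For a teacher $\s$, the likelihood ratio of one example against a uniform label is
\[
\mathcal L_\s(\g,b)=\sum_{k\in\mathbb Z}e^{-2\pi^2\sigma^2k^2}\,\ee\big(k(b-\gamma\,\g\cdot\s/\sqrt K)\big).
\]
Hence
\[
\chi(\s,\s'):=\E_0[\mathcal L_\s\mathcal L_{\s'}]-1=\sum_{k\ne0}\exp\!\big(-4\pi^2\sigma^2k^2-2\pi^2\gamma^2k^2\|\s-\s'\|^2/K\big).
\]
Let $D=K/(8a)$. Expand the likelihood ratio of the $M$ examples as $\E_\s\prod_i[1+(\mathcal L_\s(\g_i,b_i)-1)]$. Terms that involve different sets of examples are orthogonal under $\E_0$, and terms that involve more than $D$ examples are orthogonal to $\Phi$. By the Cauchy--Schwarz inequality,
\[
(\E_1\Phi)^2\le\E_0\Phi^2\cdot\E_{\s,\s'}\sum_{j\le D}\binom Mj\chi(\s,\s')^j ,
\]
where $\s,\s'$ are independent teachers.

If the two supports share at most $K/2$ coordinates, then $\|\s-\s'\|^2\ge K$ and $\chi\le3e^{-2\pi^2\gamma^2}$. The sum over $j$ is then at most $e^{M\chi}\le e^{\eta K}$.

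The supports share more than $K/2$ coordinates with probability at most $2^KB^{-K/2}$. In that case we use $\chi\le1/\sigma=B^a$, which bounds the sum over $j$ by
\[
\Big(\frac{eM}{D\sigma}\Big)^D=\big(8ae\,B^{2a}\big)^{K/(8a)}\le2^KB^{K/4}.
\]
This case contributes at most $(4B^{-1/4})^K\le1$. \hfill$\square$

\end{document}
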